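# A SHORT PROOF OF ROSENBLATT'S THEOREM ON DENSITY ESTIMATES FOR MARKOV SEQUENCES

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Kernel estimates of a density were first studied for independent samples [6, 8]. Rosenblatt [9, Theorem 1] showed that they have the same joint normal limit when the sample is a stationary Markov sequence with bounded continuous marginal and transition densities, provided that the transition operator satisfies his $L^2$ contraction condition $G_2$. The bandwidth $b$ need only satisfy $b\to0$ and $nb\to\infty$. Our purpose is to derive this theorem from one elementary inequality. It shows that, at each fixed argument, the characteristic functions of the normalized estimate for the Markov sample and for an independent sample differ by $O(b^{1/2})$.

The proof in [9] uses covariance asymptotics, large and small blocks, fourth moments and Liapounov's theorem. Later work has covered other kinds of dependence (see, for example, [2]) and has produced two shorter methods. The first subtracts from each summand its conditional mean given the past [4, 10, 11]. It requires a variance bound for the subtracted terms, a law of large numbers for the quadratic variation, and the martingale central limit theorem. The second is Lindeberg's replacement by Gaussian variables [1, 3, 7]. The version of Bardet, Doukhan, Lang and Ragache [1, Lemma 3 and Proposition 4.2] is the work closest to ours. They reduce the problem to covariances of complex exponentials. For Lipschitz kernels and weakly dependent sequences, they control these by combining a bound from the joint densities with a second bound from the dependence coefficients.

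We borrow from both methods. The telescoping sums of §4 are familiar from the Lindeberg literature [1, 7], and the smoothing of the kernel by one conditional expectation is the idea behind [10]. The comparison with a product of characteristic functions through a sum over pairs is modelled on Newman's inequality for associated variables [5]. Our contribution is to combine these ideas so that a single application of Schwarz's inequality removes the dependence. The proof of Theorem 1 has no blocks, no Gaussian replacement, no division into short and long lags, and no preliminary calculation of the variance of a dependent sum. No central limit theorem is quoted. The only result on convergence in distribution that we use is Lévy's continuity theorem.

The same identity also yields the bivariate Theorem 2 of [9], which is stated there without proof.

## 2 REMARKS ON THE BIAS AND ON INDEPENDENT OBSERVATIONS

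The calculations of this section are classical [6, 8] and involve only the marginal distribution. Let $X_1,\dots,X_n$ have a common bounded continuous density $f$, and let $h$ be a bounded probability density. For $b=b(n)\to0$ put

$$\hat f_n(x)=\frac1{nb}\sum_{j=1}^n h\Big(\frac{x-X_j}{b}\Big),\qquad D_n(x)=\sqrt{nb}\,\big[\hat f_n(x)-E\hat f_n(x)\big].\tag{1}$$

This includes the uniformly continuous densities $h$ of [9]. Indeed, if $|h(u)-h(v)|\le1$ whenever $|u-v|\le\delta$, then $2\delta(h(u)-1)\le\int h=1$ for every $u$. For a function $v$ we write $Ev=\int vf$ and $\|v\|^2=\int|v|^2f$.

Suppose, for the bias only, that $f$ is twice continuously differentiable and that $m_l=\int u^lh(u)\,du$ exists for $l=1,2$. Write

$$f(x+s)=f(x)+sf'(x)+\tfrac12s^2f''(x)+s^2R(s),\qquad R(0)=0.$$

Then $R(s)\to0$ as $s\to0$, and $R$ is bounded because $f$ is. Hence $\int u^2h(u)R(-bu)\,du\to0$ by dominated convergence. Since $E\hat f_n(x)=\int h(u)f(x-bu)\,du$, we obtain

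$$E\hat f_n(x)-f(x)=-m_1f'(x)\,b+\tfrac12m_2f''(x)\,b^2+o(b^2).\tag{2}$$

The minus sign and the factor $\frac12$ correct misprints in the statement of Theorem 1 in [9].

Now fix distinct points $x_1,\dots,x_q$ and real numbers $t_1,\dots,t_q$, and set

$$g(y)=g_n(y)=\frac1{\sqrt{nb}}\sum_{r=1}^q t_r\,h\Big(\frac{x_r-y}{b}\Big),\quad\text{so that}\quad\sum_{r=1}^q t_rD_n(x_r)=\sum_{j=1}^n\big(g(X_j)-Eg\big).\tag{3}$$

Because $h$ is bounded and integrable,

$$\sup|g|=O\big((nb)^{-1/2}\big),\qquad\int|g(y)|\,dy=O\big((b/n)^{1/2}\big).\tag{4}$$

Moreover,

$$n\|g\|^2=\sum_{r,s}t_rt_s\int h(u)\,h\Big(u+\frac{x_s-x_r}{b}\Big)f(x_r-bu)\,du\ \longrightarrow\ \sigma^2=\sum_r t_r^2f(x_r)\int h^2.\tag{5}$$

The terms with $r=s$ converge by dominated convergence. The others tend to zero because one of $|u|$ and $|u+c|$ is always at least $|c|/2$, so that

$$\int h(u)h(u+c)\,du\le2\sup h\int_{|u|\ge|c|/2}h(u)\,du\to0\qquad(|c|\to\infty).$$

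Let $nb\to\infty$ and put $\eta=g-Eg$. By (4), $\sup|\eta|\to0$ and $n(Eg)^2=O(b)$, so (5) gives $nE\eta^2\to\sigma^2$. From $|e^{i\eta}-1-i\eta+\eta^2/2|\le|\eta|^3/6$ it follows that $Ee^{i\eta}=1-\sigma^2/(2n)+o(1/n)$. Therefore

$$e^{-inEg}\,(Ee^{ig})^n\longrightarrow e^{-\sigma^2/2}.\tag{6}$$

This is the limit theorem for independent observations.

## 3 THE MARKOV HYPOTHESES

Let $\{X_j\}$ be a stationary Markov sequence with marginal density $f$ and transition density $p(y|x)$. Its transition operator

$$(Tv)(x)=\int v(y)\,p(y|x)\,dy$$

preserves means and, by Jensen's inequality, does not increase $\|\cdot\|$. The numbers

$$\rho_d=\sup\{\|T^dv\|:\ Ev=0,\ \|v\|\le1\}\qquad(d=0,1,2,\dots)$$

therefore satisfy $\rho_d\le1$ and $\rho_{d+e}\le\rho_d\rho_e$. Separating real and imaginary parts shows that $\rho_d$ is the same for complex $v$ as for real $v$.

*Condition $G_2$* of [9] is that $\rho_N<1$ for some $N\ge1$. It implies

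$$\Gamma=\sum_{d=0}^\infty\rho_d\le\frac{N}{1-\rho_N}<\infty.\tag{7}$$

The other hypothesis we shall use is a bound $p(y|x)\le K$. For the function $g$ in (3) it gives

$$T|g|\le K\int|g(y)|\,dy=O\big((b/n)^{1/2}\big)\quad\text{uniformly}.\tag{8}$$

Thus one transition gains a factor $b^{1/2}$ over the bound $\|g\|=O(n^{-1/2})$.

## 4 AN INEQUALITY FOR CHARACTERISTIC FUNCTIONS

**Lemma.** *Let $\{X_j\}$ be a stationary Markov sequence satisfying $G_2$. For every real function $g$ with $\|g\|<\infty$ and every $n\ge1$,*

$$\Big|E\exp\Big(i\sum_{j=1}^ng(X_j)\Big)-(Ee^{ig})^n\Big|\le n\,\Gamma\,\|g\|\,\big\|T|g|\big\|.\tag{9}$$

To prove this, put $w=e^{ig}$, $\lambda=Ew$, $W_j=w(X_j)$ and $Z_k=W_1\cdots W_k$, with $Z_0=1$. Both of the following sums telescope:

$$Z_n-\lambda^n=\sum_{k=1}^n\lambda^{n-k}Z_{k-1}(W_k-\lambda),\qquad Z_{k-1}=1+\sum_{j=1}^{k-1}Z_{j-1}(W_j-1).$$

Insert the second in the first and take expectations. Since $E(W_k-\lambda)=0$,

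$$EZ_n-\lambda^n=\sum_{1\le j<k\le n}\lambda^{n-k}\,E\big[Z_{j-1}(W_j-1)(W_k-\lambda)\big].\tag{10}$$

In the $(j,k)$ term, condition on $X_1,\dots,X_j$. By the Markov property, this replaces $W_k-\lambda$ by the value at $X_j$ of $T^{k-j-1}(Tw-\lambda)$. The function $Tw-\lambda$ is $T(w-1)$ minus its mean, and $|w-1|\le|g|$. It therefore has mean zero and norm at most $\|T|g|\|$. As $|\lambda|\le1$ and $|Z_{j-1}|=1$, Schwarz's inequality bounds the modulus of the $(j,k)$ term by

$$\|g\|\;\rho_{k-j-1}\,\big\|T|g|\big\|.$$

Summing over $k$ and then over $j$ gives (9). ∎

## 5 ASYMPTOTIC DISTRIBUTION OF THE ESTIMATES

Apply the Lemma to the function $g$ in (3). By (5) and (8), the right side of (9) is

$$n\cdot O(n^{-1/2})\cdot O\big((b/n)^{1/2}\big)=O(b^{1/2}).$$

Multiply the difference in (9) by $e^{-inEg}$, which has modulus one. Then (3) and (6) give

$$E\exp\Big(i\sum_r t_rD_n(x_r)\Big)\longrightarrow\exp\Big(-\tfrac12\sum_r t_r^2f(x_r)\int h^2\Big)$$

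for all $t_1,\dots,t_q$. Lévy's continuity theorem, together with (2), completes the proof of the following result.

**Theorem 1** (Rosenblatt). *Let $\{X_j\}$ be a stationary Markov sequence whose marginal density $f$ is bounded and continuous and whose transition density is bounded. Define $\hat f_n$ by (1), where $h$ is a bounded probability density (in particular, any uniformly continuous one) and $b=b(n)\to0$.*

*(a) If $f$ is twice continuously differentiable and $h$ has a finite second moment, the bias is given by (2).*

*(b) If $G_2$ holds and $nb\to\infty$, then for any distinct $x_1,\dots,x_q$ the variables*

$$\sqrt{nb}\,\big[\hat f_n(x_r)-E\hat f_n(x_r)\big]\qquad(r=1,\dots,q)$$

*converge jointly in distribution to independent normal variables with means zero and variances $f(x_r)\int h^2(u)\,du$.*

A normal variable of variance zero is understood to be the constant zero. We have not needed the continuity of $p$ or of $h$, nor the condition $h(u)=o(|u|^{-1})$ imposed in §5 of [9].

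The convergence of the covariances themselves, formula (36) of [9], follows from the same bound. For $j<k$,

$$\big|\operatorname{cov}(g(X_j),g(X_k))\big|=\big|E[g\,T^{k-j-1}(Tg-Eg)]\big|\le\|g\|\,\rho_{k-j-1}\,\big\|T|g|\big\|.$$

Hence the variance of the sum in (3) is $nE\eta^2+O(b^{1/2})$, which tends to $\sigma^2$ for every choice of the $t_r$.

The rest of the paper concerns the second theorem of [9]. The identity (10) does not use the Markov property, so it applies there too. Let $\{X_j\}$ be a stationary sequence in which all sets of at most three distinct terms have joint densities bounded by one constant $K$. Let $f$ now denote the density of $Y_j=(X_j,X_{j+1})$, assumed continuous. For a bounded probability density $h$ on the plane, put

$$\hat f_n(z)=\frac1{nb^2}\sum_{j=1}^{n-1}h\Big(\frac{z-Y_j}{b}\Big).\tag{11}$$

If $f$ is twice continuously differentiable and $\int|u|^2h(u)\,du<\infty$, the argument for (2), with remainder $|s|^2R(s)$, gives

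$$E\hat f_n(z)-f(z)=\int\Big[-b\,u\cdot\nabla f(z)+\tfrac12b^2\,u\cdot\nabla^2f(z)\,u\Big]h(u)\,du+o(b^2)+O(n^{-1}).\tag{12}$$

The last term arises because (11) has $n-1$ summands, and it is $o(b^2)$ when $nb^2\to\infty$. The sign of the first order term again corrects that printed in [9].

Let $\mathscr B_j$ be the σ-field generated by $X_l$, $l\le j$. Assume that there are numbers $a(k)$, $k\ge1$, such that

$$E\,|E(V\mid\mathscr B_j)|^2\le a(k)\,E|V|^2,\qquad\sum_k a(k)^{1/2}<\infty,\tag{13}$$

for every square integrable function $V$ of $X_{j+k},X_{j+k+1},\dots$ with mean zero. Put $a(0)=1$. Condition $S$ of [9] is the same inequality with $a(k)=O(k^{-4-\epsilon})$, so it implies (13).

Let $b\to0$ and $nb^2\to\infty$. For distinct points $z_1,\dots,z_q$ set

$$g(y)=(nb^2)^{-1/2}\sum_rt_r\,h\big((z_r-y)/b\big).$$

The calculations of §2 apply with Jacobian $b^2$ in place of $b$. They give $n\sup g^2=O(b^{-2})$, $n(E|g|)^2=O(b^2)$ and $n\|g\|^2\to\sigma^2=\sum_r t_r^2f(z_r)\int h^2$. They also give (6), which remains true with $n-1$ factors.

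Use (10) with $W_j=e^{ig(Y_j)}$ and $n-1$ factors, and condition the $(j,k)$ term on $\mathscr B_{j+1}$. By stationarity,

$$|EZ_{n-1}-\lambda^{n-1}|\le\sum_{d=1}^\infty c_n(d),\qquad c_n(d)=nE\big[\,|g(Y_0)|\,|E(W_d-\lambda\mid\mathscr B_1)|\,\big].\tag{14}$$

Since $E|W_d-\lambda|^2\le\|g\|^2$, Schwarz's inequality and (13) give $c_n(d)\le n\|g\|^2a(d-1)^{1/2}$. By dominated convergence, the sum in (14) tends to zero if each term does. Also $|W_d-\lambda|\le|g(Y_d)|+E|g|$, so

$$c_n(d)\le nE|g(Y_0)g(Y_d)|+O(b^2).$$

Let $I$ be the set of real numbers within $b^{3/4}$ of a coordinate of some $z_r$. Let $g^*$ equal $g$ outside $I\times I$ and zero on $I\times I$. Then

$$\sqrt n\,\|g^*\|\le\sum_r|t_r|\Big(K\int_{|u|\ge b^{-1/4}}h^2(u)\,du\Big)^{1/2}\to0.$$

If $Y_0$ and $Y_d$ both lie in $I\times I$, then the three distinct terms $X_0,X_1,X_{d+1}$ lie in $I$. This event has probability at most $K(4qb^{3/4})^3$. Consequently

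$$nE|g(Y_0)g(Y_d)|\le2n\|g\|\,\|g^*\|+O(b^{-2}\,b^{9/4})\to0.$$

So the sum in (14) tends to zero, and Lévy's theorem applies as before. We have proved the following.

**Theorem 2.** *Let $\{X_j\}$ be stationary, with the joint densities of at most three distinct terms uniformly bounded and the density $f$ of $(X_j,X_{j+1})$ continuous. Define $\hat f_n$ by (11), where $h$ is a bounded probability density on the plane and $b=b(n)\to0$.*

*(a) If $f$ is twice continuously differentiable and $h$ has finite second moments, the bias is given by (12).*

*(b) If (13) holds and $nb^2\to\infty$, then for any distinct $z_1,\dots,z_q$ the variables $\sqrt{nb^2}\,[\hat f_n(z_r)-E\hat f_n(z_r)]$ converge jointly in distribution to independent normal variables with means zero and variances $f(z_r)\int h^2(u)\,du$.*
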